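# Constraint-Independent Discretization Bounds for Two-Stage Distributionally Robust Optimization with Convex Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario decomposition of a distributionally robust optimization (DRO) problem requires the ambiguity set to be restricted to finitely many scenarios. Known bounds on the resulting error depend on Slater or Hoffman constants and on Lipschitz moduli of the moment system. We show that this dependence disappears when the moment inequalities are convex and the scenarios are adapted to the ambiguity set. For every feasible system of lower semicontinuous convex moment inequalities, finite or infinite, on a compact convex set $\Xi\subset\mathbb R^d$, there are $N$ scenarios for which the Hausdorff error under the Kantorovich metric is at most $C\,\mathrm{diam}(\Xi)N^{-1/d}$. Here $C$ is an absolute constant, and all constraints are kept exactly. As a worst-case bound, this is optimal up to $C$ for every $N$, $d$ and norm. With a constant depending on $d$ and $p$, the rate extends to unbounded supports under a uniform moment bound of order $p>1$. We also treat piecewise convex conditions, and additional nonconvex Lipschitz conditions that satisfy a Slater type condition.

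**Key Words.** Distributionally robust optimization, discrete approximation, moment conditions, convex order, maximum entropy, lattice covering

## 1 Introduction

The subject of this paper is the two-stage DRO model

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[F(x,\xi)].\tag{1.1}$$

Here $F(x,\xi)$ is the first stage cost plus the optimal value of the second stage problem, and $\xi$ takes values in a closed convex set $\Xi\subset\mathbb R^d$. The ambiguity set $\mathcal P$ is a subset of $\mathscr P(\Xi)$, the set of probability measures on $\Xi$ with finite first moment.

Decomposition methods select a set $\Xi_N\subset\Xi$ of at most $N$ scenarios and replace $\mathcal P$ by $\mathcal P_N:=\mathcal P\cap\mathscr P(\Xi_N)$. Fix a norm $|\cdot|$ on $\mathbb R^d$ and put $D:=\mathrm{diam}(\Xi)$. The Kantorovich metric $\mathsf{dl}_K(P,Q)$ is the supremum of $\mathbb E_P[h]-\mathbb E_Q[h]$ over 1-Lipschitz functions $h$. The discretization error is

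$$\mathbb H(\mathcal P_N,\mathcal P):=\sup_{P\in\mathcal P}\inf_{Q\in\mathcal P_N}\mathsf{dl}_K(P,Q).$$

Chen, Sun and Xu [3, Theorem 3.1] study finitely many moment equalities and matrix inequalities. They assume that (a) a Slater type condition holds with radius $\epsilon_0$, (b) $\Xi$ is bounded, and (c) the entries of the moment functions are $L$-Lipschitz. Once $\beta_N:=\max_{\xi\in\Xi}\mathrm{dist}(\xi,\Xi_N)$ is small, they obtain

$$\mathbb H(\mathcal P_N,\mathcal P)\le(1+L\rho DC_1)\beta_N,\tag{1.2}$$

where $C_1\ge 2/\epsilon_0+1$ and $\rho$ grows with the size of the system. Estimates of the same form are due to Liu, Pichler and Xu [13], Liu, Yuan and Zhang [14], and Lei and Mehrotra [12]. All involve a Slater or Hoffman constant. Results on finitely supported worst-case distributions, surveyed in [11], let the atoms depend on the integrand and hence on $x$. Discretizations that respect the convex order have been developed for individual measures and ordered pairs or sequences of measures [1, 9, 16]. Here one support has to serve a whole ambiguity set.

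Our main object is

$$\mathcal P=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\psi(\xi)]\le0\ \text{ for all }\psi\in\mathcal F\},\tag{1.3}$$

where $\mathcal F$ is an arbitrary family of lower semicontinuous convex functions $\Xi\to\mathbb R\cup\{+\infty\}$. For instance, the conditions $\mathbb E[\xi]=\mu$ and $\mathbb E[(\xi-\mu)(\xi-\mu)^T]\preceq\Sigma$ used in the experiments of [3] correspond to the functions $\pm(\xi_i-\mu_i)$ and $\langle u,\xi-\mu\rangle^2-u^T\Sigma u$, $u\in\mathbb R^d$. Bounds on absolute deviations, convex order constraints and the entropic dominance constraints of [5] also have this form. Our contributions are the following.

- For compact $\Xi$ and every nonempty set (1.3), some $N$ scenarios give $\mathbb H(\mathcal P_N,\mathcal P)\le3\cdot10^4DN^{-1/d}$ (Theorem 3.1). Hypotheses (a) and (c) are removed, and no feature of the constraints enters the bound. On a ball without any constraints the error is at least $DN^{-1/d}/4$.
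- Hypothesis (b) can be replaced by a uniform moment bound of order $p>1$. The rate remains $N^{-1/d}$, with a constant depending on $d$ and $p$ (Theorem 3.2).
- For compact $\Xi$, the result extends to piecewise convex conditions, with a bound depending on the number of pieces (Theorem 3.3). Nonconvex Lipschitz constraints can be added, and a Slater type condition is needed only for them (Theorem 3.4). This last statement contains (1.2).

Except in Proposition 3.1 and Theorem 3.4, the scenarios depend on $\mathcal P$; Example 3.1 shows why. We prove that they exist and make no claim about the cost of computing them. The numerical constant has not been optimized.

Section 2 constructs the scenarios. Section 3 derives error bounds for the ambiguity set and for (1.1). Two proofs are deferred to the appendix.

## 2 A scenario selection scheme

Rounding to a nearest scenario destroys feasibility, which is why [3] needs a Hoffman lemma. We use only operations that preserve every convex moment inequality: mixing feasible distributions and merging masses at their barycenter.

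### 2.1 Preliminaries on the convex order

For finite nonnegative measures with finite first moments, write $\nu'\le_{cx}\nu$ if $\int\psi\,d\nu'\le\int\psi\,d\nu$ for all Lipschitz convex $\psi:\mathbb R^d\to\mathbb R$. Such measures have equal mass, and any closed convex set carrying $\nu$ also carries $\nu'$. The notation $\nu'\le\nu$ means setwise inequality. Jensen's inequality gives two facts.

**(J1)** Replacing a part of $\nu$ by an atom of the same mass at its barycenter, which we call *collapsing* that part, yields a measure $\le_{cx}\nu$. By collapsing the cells of a fine partition, we can approximate a compactly supported $\nu$ arbitrarily well in $\mathsf{dl}_K$ by finitely supported measures $\le_{cx}\nu$.

**(J2)** If $\xi\sim P$ and $\eta\sim P'$ have any joint law and $t\in[0,1]$, then the law of $(1-t)\xi+t\eta$ is $\le_{cx}(1-t)P+tP'$.

Call $\mathcal P\subset\mathscr P(\Xi)$ *solid* if it is nonempty and convex, and $Q\le_{cx}P\in\mathcal P$ implies $Q\in\mathcal P$. A lower semicontinuous convex function is an increasing limit of Lipschitz convex functions. Hence every nonempty set (1.3) is solid, and it is weakly closed when $\Xi$ is compact.

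**Lemma 2.1.** *Let $P$ have mean $c$, and let*
$$Z(P):=\{\mathbb E_P[\theta(\xi)(\xi-c)]:\ \theta\text{ measurable},\ 0\le\theta\le1\}.$$
*Every distribution on $c+Z(P)$ with mean $c$ is $\le_{cx}P$. The set $Z(P)$ contains the Euclidean ball about $0$ of radius*
$$r(P):=\min_{\|u\|_2=1}\mathbb E_P[\langle u,\xi-c\rangle_+],$$
*which is positive unless $P$ is carried by a hyperplane.*

**Proof.** Let $\psi$ be Lipschitz and convex. After subtracting an affine function, we may assume $\psi\ge0=\psi(c)$. For $z\in Z(P)$ we have $c+z=\mathbb E_P[\theta\xi+(1-\theta)c]$, so $\psi(c+z)\le\mathbb E_P[\theta\psi]\le\mathbb E_P[\psi]$. This proves the first claim. The second holds because $Z(P)$ is compact and convex with support function $u\mapsto\mathbb E_P[\langle u,\xi-c\rangle_+]$. ■

Call $\mathcal P$ *full-dimensional* if some member is not carried by a hyperplane. A convex $\mathcal P$ is full-dimensional within the smallest affine subspace carrying all its members, as a finite mixture shows. By Lemma 2.1, a full-dimensional solid set contains the uniform distribution $U$ on some ball.

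### 2.2 A reference distribution and a lattice

**Lemma 2.2 (Maximum entropy).** *Let $\Xi$ be compact, and let $\mathcal P$ be solid, weakly closed and full-dimensional. There is $R\in\mathcal P$ with a log-concave density, whose maximum we denote by $M$, with the following property. When the origin is placed at the mean of $R$, there is a compact convex set $B\subset\Xi$ with $0\in\operatorname{int}B$ and gauge $\gamma$ such that*

$$R(B)\ge\tfrac89,\qquad M\operatorname{vol}(B)\le25^d,\qquad\sup_{P\in\mathcal P}\mathbb E_P[\gamma(\xi)]\le\tfrac98.\tag{2.1}$$

**Proof.** *Step 1.* Put $I(P):=\int g\log g$ if $P$ has a density $g$, and $I(P):=\infty$ otherwise. Up to a constant, $I$ is the relative entropy with respect to the uniform law on $\Xi$, so it is weakly lower semicontinuous. Since $I(U)<\infty$, it has a minimizer $R_0$ on $\mathcal P$ with finite value.

We use the following result of Dümbgen, Samworth and Schuhmacher [7, Theorem 2.2 and Remark 2.3]. If $R_0$ has a finite first moment and is not carried by a hyperplane, then $\int\ell\,dR_0-\int e^{\ell}$ attains a finite maximum over upper semicontinuous concave functions $\ell$ tending to $-\infty$ at infinity. For the maximizer, $f:=e^\ell$ is the density of a distribution $R\le_{cx}R_0$.

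Thus $R\in\mathcal P$. Differentiating the objective along $t\ell$ at $t=1$ gives $I(R)=\int\ell\,dR_0$, which is at most $I(R_0)$ by Gibbs' inequality. So $R$ also minimizes $I$. Write $f=Me^{-W}$, where $W\ge0$ is lower semicontinuous and convex and vanishes at some point $x_0$. Its domain lies in $\Xi$.

*Step 2.* We show that

$$\mathbb E_P[W]\le\mathbb E_R[W]\le d\qquad\text{for all }P\in\mathcal P.\tag{2.2}$$

The first inequality follows Csiszár's argument [6]. Suppose that $P$ has a bounded density $g$. The difference quotients of $s\log s$ at $f$ in the direction $g-f$ have nonnegative integrals, and they decrease to $(g-f)(1+\log f)$. Monotone convergence gives $\int(g-f)\log f\ge0$, as required. For general $P$, take independent $\xi\sim P$ and $\eta\sim U$. The law of $(1-t)\xi+t\eta$ has a bounded density and lies in $\mathcal P$ by (J2). Now let $t\downarrow0$, using Fatou's lemma and the lower semicontinuity of $W$.

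The second inequality is known [2], and we recall its proof. For $t>1$, convexity gives $tW(x_0+(x-x_0)/t)\le W(x)$. A change of variables then yields $\mathbb E_R[e^{-(t-1)W}]\ge t^{-d}$. Differentiating at $t=1$ from the right proves the claim.

*Step 3.* Let $B:=\{W\le9d\}$. Markov's inequality gives $R(B)\ge8/9$. By convexity, $B$ lies in the dilate of $\{W\le d\}$ by the factor 9 about $x_0$. Since $Me^{-d}\operatorname{vol}\{W\le d\}\le1$, we get $M\operatorname{vol}(B)\le(9e)^d\le25^d$.

The mean $0$ of $R$ is interior to the domain of $W$, and $W(0)\le d$ by Jensen's inequality. Hence $0\in\operatorname{int}B$. If $W(\xi)<\infty$ and $r:=1+W(\xi)/(8d)$, then $W(\xi/r)\le W(0)+W(\xi)/r\le9d$. Therefore $\gamma\le1+W/(8d)$, and (2.2) completes the proof. ■

The next lemma provides rounding noise that is dominated by $R$.

**Lemma 2.3 (Dominated rounding to a lattice).** *Let $R,M,B$ be as in Lemma 2.2, and let $K$ be a compact convex set with nonempty interior. There is a lattice $\Lambda$ with*
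$$\#(\Lambda\cap K)\le1+2\cdot48^dM\operatorname{vol}(K)$$
*such that, for every $x\in\mathbb R^d$, the set $(\Lambda-x)\cap B$ carries a distribution $\rho_x\le_{cx}R$.*

The proof is in the appendix. Averaging over lattices and then completing a partial covering by dilation is a method that goes back to Rogers [19].

### 2.3 The scenario set

The scenarios are the images of lattice points under a radial map, which makes them sparser where $\gamma$ is large.

**Proposition 2.1.** *Let $\Xi$ be compact, let $\mathcal P$ be solid and weakly closed, and let $m\in(0,1]$. There exist $R\in\mathcal P$ and $S\subset\Xi$ with $\#S\le(15000/m)^d$ such that the following holds. For every finitely supported measure $\nu$ with $\nu\le P$ for some $P\in\mathcal P$, there is a measure $\nu'$ on $S$ with*

$$\nu'\le_{cx}\nu+mR,\qquad\int h\,d\nu'\ge\int h\,d\nu-mD.\tag{2.3}$$

*The second inequality holds for every norm and every nonnegative 1-Lipschitz function $h$ on $\Xi$.*

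**Proof.** Restrict to the smallest affine subspace carrying $\mathcal P$. The claim is trivial if this is a point, so we may assume that $\mathcal P$ is full-dimensional. Apply Lemma 2.2, put $\tau:=m/5$, and apply Lemma 2.3 with $K:=(1+1/\tau)B$. Define

$$s(z):=1+2\tau-\gamma(z),\qquad S:=\Xi\cap\Big\{\frac{z}{s(z)}:\ z\in\tau\Lambda,\ \gamma(z)\le1+\tau\Big\}.$$

Then $0\in S$. Since $1+1/\tau\le6/m$, we have
$$\#S\le1+2(48\cdot25\cdot6/m)^d\le(15000/m)^d.$$

Fix an atom $\xi$ of $\nu$. Put $g:=1+\gamma(\xi)$ and $u:=\xi/g$, so that $\gamma(u)=1-1/g$. Draw $\eta\sim\rho_{u/\tau}$ and set $z:=u+\tau\eta$. Then $z\in\tau\Lambda$ and $\gamma(z)\le1-1/g+\tau$. Consequently $a:=gs(z)-1-g\tau\ge0$, and

$$y:=\frac z{s(z)}=\frac{\xi+g\tau\,\eta+a\cdot0}{1+g\tau+a}\tag{2.4}$$

is a convex combination of points of $\Xi$. Thus $y\in S$.

Since $\rho_{u/\tau}\le_{cx}R$, we have $\mathbb E[\eta]=0$. Jensen's inequality gives $\mathbb E[\gamma(z)]\ge\gamma(u)$, that is, $\mathbb E[a]\le g\tau$. By (2.1),

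$$b:=\int\mathbb E[g\tau+a]\,d\nu\le2\tau\int(1+\gamma)\,d\nu\le\tfrac{17}4\tau\le m.$$

Set
$$\nu':=\int\mathbb E[(1+g\tau+a)\delta_y]\,d\nu+(m-b)\delta_0.$$
For Lipschitz convex $\psi$, (2.4) implies
$$(1+g\tau+a)\psi(y)\le\psi(\xi)+g\tau\psi(\eta)+a\psi(0).$$
Here $g$ does not depend on $\eta$, and both $\mathbb E[\psi(\eta)]$ and $\psi(0)$ are at most $\mathbb E_R[\psi]$. Integration gives $\int\psi\,d\nu'\le\int\psi\,d\nu+m\mathbb E_R[\psi]$.

Finally, (2.4) gives $|y-\xi|\le(g\tau+a)D$. Since $h\ge0$,
$$\int h\,d\nu'\ge\int\mathbb E[h(y)]\,d\nu\ge\int h\,d\nu-bD.\qquad■$$

## 3 Discrete approximation of the two-stage DRO

### 3.1 Convex moment conditions

**Theorem 3.1 (Constraint-independent discretization).** *Let $\Xi\subset\mathbb R^d$ be compact and convex. Let $\mathcal P$ be a nonempty set of the form (1.3) or, more generally, a weakly closed solid set. Let $N\ge1$.*

*(i) There is a set $\Xi_N\subset\Xi$ of at most $N$ points such that $\mathcal P_N\ne\emptyset$ and, simultaneously for all norms,*

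$$\mathbb H(\mathcal P_N,\mathcal P)\le3\cdot10^4\,D\,N^{-1/d}.\tag{3.1}$$

*(ii) If $\mathcal P$ is full-dimensional, there is $c>0$, depending only on $\mathcal P$ and the norm, such that $\mathbb H(\mathcal P_N,\mathcal P)\ge cN^{-1/d}$ for every set of at most $N$ scenarios. If $\Xi$ is a ball of the norm and $\mathcal P=\mathscr P(\Xi)$, one can take $c=D/4$.*

**Proof.** (i) Put $m:=15000N^{-1/d}$. If $m>1$, take the mean of any member of $\mathcal P$ as the only scenario. Its Dirac measure is feasible by (J1), and the error is at most $D$.

If $m\le1$, let $\Xi_N$ be the set $S$ of Proposition 2.1. By (J1), it suffices to approximate finitely supported $P\in\mathcal P$. Take $\nu=P$ and $Q:=\nu'/(1+m)$. Then $Q\le_{cx}(P+mR)/(1+m)$, so $Q\in\mathcal P_N$. Any 1-Lipschitz $h$ can be shifted so that $0\le h\le D$ on $\Xi$, and then
$$\mathbb E_Q[h]\ge\frac{\mathbb E_P[h]-mD}{1+m}\ge\mathbb E_P[h]-2mD.$$
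Hence $\mathsf{dl}_K(P,Q)\le2mD$.

(ii) Let $R\in\mathcal P$ have a density bounded by $M$, and let $\omega$ be the volume of the unit ball. The 1-Lipschitz function $h:=\mathrm{dist}(\cdot,\Xi_N)$ vanishes on $\Xi_N$. Therefore
$$\mathbb H(\mathcal P_N,\mathcal P)\ge\mathbb E_R[h]\ge\int_0^\infty(1-NM\omega t^d)_+\,dt=\frac d{d+1}(NM\omega)^{-1/d}.$$
For the uniform law on a ball of diameter $D$ we have $(M\omega)^{-1/d}=D/2$. ■

Compared with (1.2) and the bounds in [12, 13, 14], estimate (3.1) differs in three respects. It needs no constraint qualification, even for semidefinite or infinite systems. It holds for every $N$. Its constant is independent of the constraints, the dimension and the norm. In return it requires convexity and adapted scenarios, and neither requirement can simply be dropped.

**Example 3.1.** Let $\Xi=[0,1]^2$ with the Euclidean norm, and let $\mathcal F$ consist of $\psi(\xi)=(\xi_1-\sqrt2\,\xi_2)^2$. On any rational grid, $\mathcal P_N\subset\{\delta_0\}$, whereas $\delta_{(1,1/\sqrt2)}\in\mathcal P$. So the error exceeds 1, however small $\beta_N$ is.

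Now fix the grid and replace $\psi$ by $\psi-\epsilon$. Slater's condition holds, but members of $\mathcal P_N$ put mass $O(\epsilon)$ outside the origin. The error still exceeds 1 for small $\epsilon$. Thus no bound $C\beta_N$ holds with $C$ independent of the constraints.

**Example 3.2.** On $[0,1]$, require the first $2N$ moments to equal those of the uniform law. For any points $\xi_1,\dots,\xi_N$, the polynomial $\prod_i(\xi-\xi_i)^2$ has positive mean under every feasible distribution. Hence $\mathcal P_N=\emptyset$ for every choice of $N$ scenarios.

For prescribed scenarios, full dimension can replace hypotheses (a) and (c). The proof uses the mean-preserving splitting of dual quantization [16].

**Proposition 3.1 (Prescribed scenarios).** *Let $\Xi$ be compact, let the norm be Euclidean, and let $\mathcal P$ be solid. Suppose that $r:=r(P_0)>0$ for some $P_0\in\mathcal P$. Then every $\Xi_N$ with $\beta_N\le r/2$ satisfies $\mathbb H(\mathcal P_N,\mathcal P)\le2D\beta_N/r$.*

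**Proof.** Let $c$ be the mean of $P_0$, let $t:=2\beta_N/r$, and let $\xi\sim P\in\mathcal P$ be finitely supported. The ball of radius $r$ about $c$ lies in $c+Z(P_0)\subset\Xi$. Hence the ball of radius $2\beta_N$ about $x:=(1-t)\xi+tc$ lies in $\Xi$.

For every unit vector $u$, a scenario $y$ within $\beta_N$ of $x+\beta_Nu$ lies in the latter ball and satisfies $\langle u,y-x\rangle\ge0$. By separation, $x$ is the mean of a random scenario $y$ in that ball. Write $y=(1-t)\xi+t\eta$. Then $\eta$ has mean $c$ and $|\eta-c|\le r$. By Lemma 2.1 and (J2), the law of $y$ lies in $\mathcal P_N$. Finally, $|y-\xi|\le tD$. ■

### 3.2 Unbounded support

**Theorem 3.2.** *Let $\Xi\subset\mathbb R^d$ be closed and convex, and let $\mathcal P$ be solid. Suppose that $\sup_{P\in\mathcal P}\mathbb E_P|\xi-\xi_0|^p\le\sigma^p$ for some $\xi_0$, $\sigma>0$ and $p>1$. For every $N\ge1$ there is a set of at most $N$ scenarios with*
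$$\mathbb H(\mathcal P_N,\mathcal P)\le C(d,p)\,\sigma N^{-1/d}.$$

The proof is in the appendix. The theorem is an analogue, for ambiguity sets, of Pierce's lemma on the quantization of one distribution [8]. It fails for $p=1$. Indeed, the constraint $\mathbb E|\xi|\le1$ on $\mathbb R$ admits $(1-1/t)\delta_0+\delta_t/t$ for all $t\ge1$, so every finite scenario set has error at least 1.

### 3.3 Piecewise convex conditions, Kantorovich balls and $\phi$-divergence

Let $\Xi$ be compact. Consider $n$-tuples $(P^1,\dots,P^n)$ of nonnegative measures on $\Xi$ with total mass one. Let $\mathcal A$ be a nonempty, convex, weakly closed set of such tuples. Assume that a tuple stays in $\mathcal A$ when a component is replaced by a $\le_{cx}$-smaller measure. In the spirit of the event-wise ambiguity sets of [4], put

$$\mathcal P:=\{P^1+\dots+P^n:\ (P^1,\dots,P^n)\in\mathcal A\}.\tag{3.2}$$

The following sets have this form, also after intersection with (1.3), whenever they are nonempty.

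1. A Kantorovich ball of radius $r$ about $\sum_{k=1}^n\hat p_k\delta_{\zeta_k}$. The conditions are $P^k(\Xi)=\hat p_k$ and $\sum_k\int|\xi-\zeta_k|\,dP^k\le r$.
2. A set defined by moment inequalities for continuous functions that are convex on each of $n$ closed convex cells covering $\Xi$. Here $P^k$ is required to be carried by the $k$th cell.
3. The same model with the vector $(P^k(\Xi))_k$ restricted to a closed $\phi$-divergence ball.

**Theorem 3.3.** *For the set (3.2) and every $\epsilon\in(0,1]$, there are $N\le n\big(1+(45000\,n/\epsilon)^d\big)$ scenarios with $\mathbb H(\mathcal P_N,\mathcal P)\le\epsilon D$.*

**Proof.** Let $p_k$ be the maximal mass of the $k$th component over $\mathcal A$. After discarding components, we may assume $p_k>0$ for all $k$. Define
$$\mathcal Q_k:=\{Q\in\mathscr P(\Xi):\ \tfrac{p_k}2Q\le A^k\text{ for some }A\in\mathcal A\}.$$
This set is nonempty and convex, and it is weakly closed because $\mathcal A$ is weakly compact. It is solid, since $Q'\le_{cx}Q$ implies $A^k+\frac{p_k}2(Q'-Q)\le_{cx}A^k$.

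Apply Proposition 2.1 to $\mathcal Q_k$ with $m:=\epsilon/(3n)$ to obtain $R_k$ and $S_k$. Choose $A_k\in\mathcal A$ with $p_kR_k\le2A_k^k$. Let $\sigma_k$ be obtained by collapsing the nonnegative measure $2\sum_jA_j^k-p_kR_k$. Let $\Xi_N$ consist of the sets $S_k$ and the atoms of the measures $\sigma_k$.

By (J1), it suffices to approximate $P=\sum_kP^k$ for a finitely supported tuple in $\mathcal A$. Put $\nu_k:=P^k/p_k$, and take $A\in\mathcal A$ with $A^k(\Xi)=p_k$. The distribution $\nu_k+(1-\nu_k(\Xi))A^k/p_k$ belongs to $\mathcal Q_k$, because $p_k/2$ times it is at most $(P^k+A^k)/2$. Proposition 2.1 therefore supplies $\nu_k'$, and

$$Q^k:=\frac{p_k\nu_k'+m\sigma_k}{1+2nm}\ \le_{cx}\ \frac{P^k+2m\sum_jA_j^k}{1+2nm}.$$

The right-hand sides form a tuple in $\mathcal A$, so $Q:=\sum_kQ^k\in\mathcal P_N$. For 1-Lipschitz $h$ with $0\le h\le D$, (2.3) gives
$$\mathbb E_Q[h]\ge\frac{\mathbb E_P[h]-nmD}{1+2nm}\ge\mathbb E_P[h]-3nmD.\qquad■$$

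For a Kantorovich ball alone, [3, Theorem 3.2] is better in its dependence on $n$. The gain here is that arbitrary convex moment conditions may be added without a constraint qualification.

### 3.4 Additional nonconvex conditions

In this subsection $\Xi$ may be any compact set. Let $\mathcal C\subset\mathscr P(\Xi)$ be convex and weakly closed. Let $\Psi$ be an $L_\Psi$-Lipschitz map from $\Xi$ to a Euclidean space with unit ball $\mathcal B$, and let $\mathcal K$ be a closed convex subset of that space. Put
$$\mathcal P:=\{P\in\mathcal C:\ \mathbb E_P[\Psi]\in\mathcal K\},\qquad\mathcal C_N:=\mathcal C\cap\mathscr P(\Xi_N).$$

**Theorem 3.4.** *Suppose that $\epsilon_0\mathcal B\subset\{\mathbb E_P[\Psi]:P\in\mathcal C\}-\mathcal K$. If $\delta:=\mathbb H(\mathcal C_N,\mathcal C)$ is finite and $L_\Psi\delta<\epsilon_0$, then*
$$\mathbb H(\mathcal P_N,\mathcal P)\le(1+L_\Psi D/\epsilon_0)\,\delta.$$

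**Proof.** We use Robinson's mixing argument [18]. The set $\Gamma:=\{\mathbb E_Q[\Psi]:Q\in\mathcal C_N\}-\mathcal K$ is closed and convex, and $\epsilon_0\mathcal B\subset\Gamma+L_\Psi\delta\mathcal B$. Put $t:=L_\Psi\delta/\epsilon_0$. Comparing support functions gives $(1-t)\epsilon_0\mathcal B\subset\Gamma$.

Given $P\in\mathcal P$, choose $Q\in\mathcal C_N$ within $\delta$ of $P$. Then $e:=\mathbb E_Q[\Psi]-\mathbb E_P[\Psi]$ has norm at most $t\epsilon_0$. If $t=0$, we are done. Otherwise $-(1-t)e/t\in\mathbb E_{Q'}[\Psi]-\mathcal K$ for some $Q'\in\mathcal C_N$. Since also $e\in\mathbb E_Q[\Psi]-\mathcal K$, the mixture $(1-t)Q+tQ'$ lies in $\mathcal P_N$. Its distance from $P$ is at most $\delta+tD$. ■

For $\mathcal C=\mathscr P(\Xi)$ we have $\delta=\beta_N$, and the hypothesis follows from the Slater type condition of [3]. As $L_\Psi\le L\rho$ and $1/\epsilon_0\le C_1$, this recovers (1.2). For $\mathcal C$ as in Theorem 3.1 or 3.3, the constants $L_\Psi$ and $\epsilon_0$ refer only to the added constraints, with $\epsilon_0$ measured relative to $\mathcal C$.

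### 3.5 Discretization of the two-stage DRO

Let $V(x):=\sup_{P\in\mathcal P}\mathbb E_P[F(x,\xi)]$, and define $V_N$ likewise with $\mathcal P_N$. Let $\vartheta$ and $\vartheta_N$ be their infima over $X$.

**Theorem 3.5.** *Suppose that $F(x,\cdot)$ is $L_F$-Lipschitz for all $x\in X$ and that $\vartheta$ is finite. Under the conditions of Theorem 3.1, use its scenarios and put $\Delta_N:=3\cdot10^4L_FDN^{-1/d}$. Under those of Theorem 3.2, use its scenarios and put $\Delta_N:=C(d,p)L_F\sigma N^{-1/d}$. Then*
$$0\le\vartheta-\vartheta_N\le\Delta_N,\qquad V(x_N)\le\vartheta+\Delta_N$$
*for every minimizer $x_N$ of $V_N$ over $X$. Suppose in addition that (1.1) has a nonempty solution set $S^*$, and that $V(x)\ge\vartheta+u\,\mathrm{dist}(x,S^*)^\alpha$ on $X$ with $u,\alpha>0$. Then $\mathrm{dist}(x_N,S^*)\le(\Delta_N/u)^{1/\alpha}$.*

**Proof.** The definition of $\mathsf{dl}_K$ gives $V_N\le V\le V_N+\Delta_N$ on $X$. Hence $\vartheta_N\le\vartheta\le\vartheta_N+\Delta_N$ and $V(x_N)\le\vartheta_N+\Delta_N\le\vartheta+\Delta_N$. The last claim follows from the growth condition. ■

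The scenarios do not depend on $F$ or $X$. The same argument applies to the bounds of Theorems 3.3 and 3.4.

## Appendix

**Proof of Lemma 2.3.** We use three classical results.

- (Siegel [20].) Let $d\ge2$, and let $G\ge0$ be Riemann integrable with compact support. The mean of $\sum_{\lambda\in\Lambda\setminus\{0\}}G(\lambda)$ over lattices $\Lambda$ of determinant $\Delta$ is $\Delta^{-1}\int G$.
- (Macbeath [15], Kneser [10].) If $A,A'$ are nonempty compact subsets of a torus with Haar probability measure $\mu$, then $\mu(A+A')\ge\min\{1,\mu(A)+\mu(A')\}$.
- (Prékopa [17].) Marginals of log-concave functions are log-concave.

*Step 1.* We find a lattice $\Lambda$ that satisfies the counting bound and

$$A+\Lambda=\mathbb R^d\quad\text{for every compact convex }A\text{ with }R(A)\ge\tfrac14.\tag{A.1}$$

For $d=1$, take $\Lambda=(4M)^{-1}\mathbb Z$. For $d\ge2$, let $f$ be the density of $R$ and put $\Theta(y):=\int f(x)f(x+y)\,dx$. This function is continuous and compactly supported, with $\int\Theta=1$ and $\Theta(0)\le M$.

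Apply Siegel's theorem to $G:=\Theta+\mathbf 1_{48K}/\operatorname{vol}(48K)$. We obtain a lattice $\Lambda_0$ of determinant $1/M$ with $\sum_{\lambda\ne0}G(\lambda)\le2M$. Thus $\Lambda:=\Lambda_0/48$ satisfies the counting bound, and $\sum_{\lambda\in\Lambda_0}\Theta(\lambda)\le3M$.

Let $\pi$ be the projection onto the torus $T:=\mathbb R^d/\Lambda_0$, which has volume $1/M$. The periodization $\bar f:=\sum_{\lambda\in\Lambda_0}f(\cdot+\lambda)$ satisfies $\int_T\bar f^2=\sum_{\lambda\in\Lambda_0}\Theta(\lambda)\le3M$. For $A$ as in (A.1), the Cauchy–Schwarz inequality gives
$$\frac1{16}\le\Big(\int_{\pi(A)}\bar f\Big)^2\le3M\operatorname{vol}(\pi(A))=3\mu(\pi(A)).$$
So $\mu(\pi(A))\ge1/48$. By convexity, $\pi(48A)$ is the 48-fold sum of $\pi(A)$. It therefore has full measure and, being compact, equals $T$. This proves (A.1).

*Step 2.* Let $\psi$ be Lipschitz and convex. By Prékopa's theorem, $H(t):=R(\psi\le t)$ is log-concave. Under $R$, the variable $H(\psi(\xi))$ stochastically dominates the uniform law on $[0,1]$. Jensen's inequality gives
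$$\log H(\mathbb E_R[\psi])\ge\mathbb E_R[\log H(\psi)]\ge\int_0^1\log s\,ds=-1.$$
Hence $A:=B\cap\{\psi\le\mathbb E_R[\psi]\}$ has $R(A)\ge1/e-1/9>1/4$. By (A.1), $A$ meets every translate of $\Lambda$.

*Step 3.* Fix $x$, and let $Y:=(\Lambda-x)\cap B$, a nonempty finite set. As $\psi$ varies, the vectors $(\psi(y)-\mathbb E_R[\psi])_{y\in Y}$ form a convex cone in $\mathbb R^Y$. By Step 2, this cone misses the open positive orthant. Separation yields a probability vector $\rho_x$ on $Y$ with $\sum_y\rho_x(y)\psi(y)\le\mathbb E_R[\psi]$ for all $\psi$. ■

**Proof of Theorem 3.2.** Below, $C$ denotes constants depending only on $d$ and $p$. The mean of any member of $\mathcal P$ is within $\sigma$ of $\xi_0$. Move the origin to such a mean and divide lengths by $2\sigma$. Then $\delta_0\in\mathcal P$, and $\mathbb E_P|\xi|^p\le1$ on $\mathcal P$. By restricting to a subspace, we may assume that $\mathcal P$ is full-dimensional.

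Put $\theta:=(p-1)/(2p)\in(0,1/2)$. Hölder's inequality gives

$$\int|\xi|\,d\nu\le\nu(\Xi)^{2\theta}\qquad\text{whenever }\nu\le P\in\mathcal P.\tag{A.2}$$

*Step 1: a norm for each probability level.* For $j\ge1$, let $t_j:=2^{-j}$. Let $K_j$ be the set of barycenters of measures of mass $t_j$ that lie below a member of $\mathcal P$. By scaling, it also contains the barycenters of such measures of larger mass, including $0$. It is a convex subset of $\Xi$, and $|x|\le t_j^{-1/p}$ on $K_j$ by (A.2). It has nonempty interior, since it contains the barycenters of all halves of the ball carrying $U$.

Choose a simplex in $K_j$ whose volume is at least half the supremum of such volumes. Let $\lambda_0,\dots,\lambda_d$ be its barycentric coordinates. Replacing a vertex shows that $|\lambda_i|\le2$ on $K_j$. Consequently, under every $P\in\mathcal P$, each of the events $\{\lambda_i>2\}$ and $\{\lambda_i<-2\}$ has probability less than $t_j$. Let $B_j$ be the unit ball of the norm
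$$\|x\|_j:=\tfrac14\max_{1\le i\le d}|\lambda_i(x)-\lambda_i(0)|.$$
Then

$$K_j\subset B_j,\qquad P(\xi\notin B_j)\le2dt_j\quad\text{for all }P\in\mathcal P.\tag{A.3}$$

Let $R_j$ be uniform on the vertices of the simplex, with mean $c_j$. By collapsing and averaging, we find $P_j\in\mathcal P$ with $P_j\ge t_jR_j$. The barycenter $e_j$ of $P_j-t_jR_j$ satisfies $|e_j|\le2$.

In the coordinates $\lambda_1,\dots,\lambda_d$, the law $R_j$ does not depend on $j$. Lemma 2.1 therefore gives $\kappa=\kappa(d)\in(0,1]$ with the following property. If $\eta\in\kappa B_j$ has mean zero, then $c_j+\eta$ lies in $K_j$ and its law is $\le_{cx}R_j$.

*Step 2: the scenarios.* Fix $\epsilon\in(0,1/2]$, and put $\epsilon_j:=\epsilon2^{\theta j}$ and $m_j:=\epsilon/j^2$. Let $J$ be the largest index with $\epsilon_J\le1$. Then $1\le J\le C/\epsilon$ and $t_J^{2\theta}\le2\epsilon$.

For $j\le J$, let $E_j$ be the union of $t_jB_j$ and the spheres $\{\|x\|_j=(1+\epsilon_j)^{-i}\}$, $i\ge0$. At most $2j/\epsilon_j$ of these spheres lie outside $t_jB_j$. Tile space by a grid of cubes in the coordinates $\lambda_1,\dots,\lambda_d$, each of $\|\cdot\|_j$-diameter $\kappa m_j$. Let $Y_j$ be the set of vertices of cubes that meet $E_j$. Then

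$$\sum_{j\le J}\#Y_j\le C\sum_{j\le J}\Big[\Big(1+\frac{t_j}{m_j}\Big)^d+\frac j{\epsilon_j}m_j^{1-d}\Big]\le CJ+C\epsilon^{-d}\sum_{j\ge1}j^{2d}2^{-\theta j}\le C\epsilon^{-d}.$$

As scenarios, take $0$, the points $e_j$, and those points $(v+m_jc_j)/(1+m_j)$ with $v\in Y_j$ that lie in $\Xi$, for $j\le J$. There are at most $C\epsilon^{-d}$ of them.

*Step 3: feasible rounding.* Let $P\in\mathcal P$. By (A.3), some part of $P$ with mass in $[t_J,2dt_J]$ contains all the mass outside $B_J$. Its barycenter lies in $K_J\subset B_J$. By (A.2), collapsing it changes $P$ by at most $2(2dt_J)^{2\theta}\le C\epsilon$ in $\mathsf{dl}_K$. In view of (J1), we may thus assume that $P$ is finitely supported in $B_J$.

The *level* of an atom $\xi$ is the least $j$ with $\xi\in B_j$. By (A.3), level $j$ has probability at most $4dt_j$. For $\xi$ of level $j$, choose $a\in[0,\epsilon_j]$ with $\xi/(1+a)\in E_j$. Split this point among the vertices of its cube. This gives a random $\eta\in\kappa B_j$ with mean zero such that $\xi/(1+a)+m_j\eta\in Y_j$. Put
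$$w:=(1+a)(1+m_j),\qquad y:=\frac{\xi+a\cdot0+(1+a)m_j(c_j+\eta)}{w}.$$
Then $y$ is a convex combination of points of $\Xi$ and is a scenario. Also $w-1\le3\epsilon_j$.

Let $b_0:=\mathbb E[a]\le C\epsilon$, and for $1\le j\le J$ let
$$b_j:=t_j^{-1}m_j\,\mathbb E[(1+a)\mathbf 1_{\{\text{level }j\}}]\le8dm_j.$$
Thus $b:=\sum_{j=0}^Jb_j\le C\epsilon$. Convexity and Step 1 give
$$\nu':=\mathbb E[w\delta_y]+\sum_{j=1}^Jb_j(1-t_j)\delta_{e_j}\ \le_{cx}\ P+b_0\delta_0+\sum_{j=1}^Jb_jP_j.$$
Hence $Q:=\nu'/(1+b)$ lies in $\mathcal P$ and is carried by the scenarios.

*Step 4: the error.* Let $h$ be 1-Lipschitz with $h(0)=0$. At level $j$,
$$|wh(y)-h(\xi)|\le(w-1)|y|+|y-\xi|\le6\epsilon_j\big(|\xi|+t_j^{-1/p}\big).$$
By (A.2), level $j$ contributes at most $C\epsilon_jt_j^{2\theta}=C\epsilon2^{-\theta j}$ in expectation. The atoms $e_j$ contribute at most $2b$. So $|\int h\,d\nu'-\mathbb E_P[h]|\le C\epsilon$. Moreover, $|\int h\,d\nu'-\mathbb E_Q[h]|=b\,|\mathbb E_Q[h]|\le b$. Therefore $\mathsf{dl}_K(P,Q)\le C\epsilon$.

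Finally, choose $\epsilon:=(C/N)^{1/d}$, with $C$ from the count in Step 2. If this exceeds $1/2$, use the single scenario $0$, whose error is at most 1. ■
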